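# Learning graphical models for rankings with an unknown variable graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative rank networks model a ranking by a Bayesian network over the positions at which its items are inserted. These positions can be computed from data only when the insertion ordering is known, and there are $n!$ orderings. We study learning when the ordering, the factorization graph and the parameters are all unknown. We prove that every network of bounded degree can be learned in polynomial time after an inverse-polynomial random perturbation of its tables. The original tables are arbitrary, and the factorization graph need not follow the ordering. The algorithm returns a network close in total variation, chosen from a constant-size list that contains the true structure up to equivalence. We also prove that the perturbation cannot be omitted. If learning parity with noise or learning with errors is hard, there are pseudorandom repeated insertion models. Hence even networks with no arcs in their factorization graph cannot be learned efficiently in the worst case.

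## 1 Introduction

Many ranking models build a ranking by inserting items one at a time. In the repeated insertion model (RIM) of Doignon et al. (2004), the insertion positions are independent. The Mallows model and its generalization (Fligner and Verducci, 1986) are special cases. Pérez (2026) introduced *relative rank networks* (RRNs), in which the positions form a Bayesian network. An RRN has a variable graph, which defines the variables, and a factorization graph, which describes their dependence. It determines a distribution over rankings when the variable graph is complete, that is, when it is an insertion ordering.

Pérez observes that learning reduces to ordinary Bayesian network learning once the variable graph is fixed, and leaves the selection of that graph open. This step has no counterpart for ordinary graphical models (Spirtes et al., 2000; Abbeel et al., 2006), whose variables are given. Here each variable counts the items of an unknown set that are ranked ahead of a given item. Even one independence test involves several unknown subsets.

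Earlier guarantees for finding structure in rankings use additional properties. In Mallows-type models the insertion ordering is a central ranking, which pairwise preferences reveal (Caragiannis et al., 2016; Busa-Fekete et al., 2019). In a general RRN it need not express a preference. Huang and Guestrin (2012) find riffle independent sets from statistics of triples, assuming that the relevant dependence is visible in triples. We know of no polynomial-time guarantee for finding the ordering of a general sparse RRN, and of no computational lower bound for learning a RIM from its own samples.

In this work, we give both. The upper bound uses smoothed analysis (Spielman and Teng, 2004; Kalai et al., 2009). The lower bound follows Kearns et al. (1994) and Mossel and Roch (2006) in encoding noisy parities in a distribution. Their models compute the parity in a hidden state. A RIM has no such state, so we hide the parity in the ordering.

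**Contributions.**

- We learn smoothed RRNs of bounded degree in polynomial time, with both graphs unknown (Theorem 3.1). The main tool is a way to fix the values of several insertion variables without knowing their reference sets.
- We recover both graphs up to changes that preserve the model, given only the first three items. For those items we find a constant number of candidates (Propositions 3.3 and 3.4).
- We construct RIMs that are almost disjoint from the uniform distribution and yet computationally indistinguishable from it, under standard assumptions (Theorem 4.1 and Corollary 4.2).

Appendices A and B develop the tools, and Appendix C proves the results stated in the main text.

**Notation.** Let $V$ be a set of $n\ge4$ items. A ranking is a bijection $\sigma:V\to\{1,\dots,n\}$, and $u$ is *ahead of* $v$ if $\sigma(u)<\sigma(v)$. Square brackets list items by increasing rank. The ranking induced on $A\subseteq V$ is $\sigma^A$. The relative rank of $v$ with reference set $P$ is
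$$r^v_P(\sigma)=1+|\{u\in P:\sigma(u)<\sigma(v)\}|.$$
The words *earlier* and *later* always refer to the insertion ordering. In the analysis we name the items $1,\dots,n$ according to the true ordering and write $V_j=\{u\in V:u\le j\}$. Algorithms see arbitrary labels. Total variation distance is denoted by $\mathrm{TV}$.

## 2 Networks with an unknown variable graph

The insertion ordering defines the variables $X_v=r^v_{V_{v-1}}\in\{1,\dots,v\}$. We use the following property throughout (Pérez, 2026). For $0\le i<j\le n$,
$$(X_{i+1},\dots,X_j)\ \text{ and the ranks of } i+1,\dots,j \text{ in } \sigma^{V_j}\ \text{ determine each other.}\tag{1}$$
Indeed, $X_j$ is the rank of $j$, then $X_{j-1}$ selects one of the remaining ranks, and so on. In particular, $\sigma\mapsto\boldsymbol X(\sigma)$ is a bijection onto a product set. Changing $X_v$ alone moves $v$ within $\sigma^{V_v}$ and preserves the ranks of all later items.

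**Definition 2.1 (Network).** A *structure* consists of an insertion ordering and a directed acyclic graph $\mathcal G$ on $V$, with parent sets $P^{\mathcal G}_v$. A *network* with this structure has conditional probability tables $\boldsymbol\theta=(\theta_v)$ and represents
$$p(\sigma)=\prod_{v\in V}\theta_v\big(x_v\mid \boldsymbol x_{P_v^{\mathcal G}}\big),\qquad \boldsymbol x=\boldsymbol X(\sigma).$$
The *blanket* of $v$ consists of its parents, its children and their other parents. The *degree* of the structure is the largest size of a blanket.

These are the RRNs with a complete variable graph. Since $X_1$ is constant, we take item $1$ to be isolated in $\mathcal G$. The networks of degree $0$ are the RIMs.

Different structures can represent the same distributions. A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ nonadjacent. Two graphs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). Rankings introduce a second ambiguity.

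**Definition 2.2 (Equivalent structures).** Two items are *twins* if they are adjacent in $\mathcal G$ and transposing them preserves the skeleton and the set of v-structures. Two structures are *equivalent* if their graphs are Markov equivalent and their orderings differ by a sequence of exchanges of consecutive twins.

**Proposition 2.3.** *Equivalent structures represent the same set of ranking distributions.*

We perturb the tables and leave the structure unchanged.

**Definition 2.4 (Smoothed network).** Fix a structure, arbitrary tables $\bar{\boldsymbol\theta}$ and $0<\rho\le1$. The *$\rho$-smoothed network* has tables
$$\boldsymbol\theta=(1-\rho)\bar{\boldsymbol\theta}+\rho\boldsymbol\xi,$$
where the rows of $\boldsymbol\xi$ are independent and uniform on their probability simplices.

The perturbation is drawn once, before any ranking is sampled. Coupling the variables one at a time shows that it moves the distribution by at most $n\rho$ in total variation.

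## 3 Learning smoothed networks

**Theorem 3.1 (Smoothed learning).** *For every $d\ge0$ there is an algorithm with the following property. Fix any structure of degree at most $d$ and any tables, and let $p$ be the $\rho$-smoothed network. Given $\rho,\varepsilon,\delta$ and independent samples from $p$, the algorithm runs in time polynomial in $n,1/\rho,1/\varepsilon,1/\delta$. With probability at least $1-\delta$ over the perturbation, the samples and its own randomness, it returns*

1. *a list of at most $(2d+4)^3$ structures, one of which is equivalent to the true structure;*
2. *a network $\hat p$ of degree at most $d$, with structure in this list, such that $\mathrm{TV}(p,\hat p)\le\varepsilon$.*

The graph may have large treewidth, and its arcs may point from later items to earlier ones. The original tables may be deterministic. The algorithm has two stages.

### 3.1 Locating the items

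The first stage rests on an asymmetry: a later item can take the place of an earlier one through a change of a single variable.

**Lemma 3.2 (Promotion).** *Let $y<z$, and let $y$ be ahead of $z$ in $\sigma$. By changing $X_z$ alone, one obtains a ranking that has $z$ at rank $\sigma(y)$ and agrees with $\sigma$ at all smaller ranks.*

In a smoothed network, changing one variable costs at most a polynomial factor in probability. So if $y$ is first within some set far more often than $z$, then $y$ is later than $z$. Discarding such items leaves a known set $W\supseteq V_z$ in which $z$ is first reasonably often. On that observable event $X_z=1$, although $V_z$ is unknown.

Repeating this operation fixes the whole blanket of an item $v$. The odds of exchanging $v$ with an earlier item outside the blanket then take at most $d+1$ values. For a later item the odds depend on that item's own table, and smoothing separates them from the others. Coincidences between odds therefore identify earlier items.

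**Proposition 3.3 (Approximate positions).** *Let $\ell=2d+1$. In the setting of Theorem 3.1, one can compute in polynomial time integers $e(v)$ such that, with probability $1-O(\delta)$,*
$$v-\ell\le e(v)\le v\qquad\text{for all }v\in V.\tag{2}$$

### 3.2 Recovering both graphs

After the first stage, each reference set has a bounded number of candidates. We test conditional independence under all of them. Wrong reference sets cannot hide an arc or misclassify a v-structure. Moreover, for any two items that are not twins, some true independence fails when their order is mistaken.

**Proposition 3.4 (Exact recovery).** *In the setting of Theorem 3.1, there is a polynomial-time algorithm with the following guarantee, which holds with probability $1-O(\delta)$. Given integers satisfying (2) and the items $1,2,3$ in order, it returns a structure equivalent to the true one.*

The part of this argument concerning arcs and v-structures adapts constraint-based learning (Spirtes et al., 2000). It treats independence statements as polynomial equations in the parameters, as in work on faithfulness (Meek, 1995; Uhler et al., 2013).

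## 4 Hardness without smoothing

Let $q=q(k)\ge2$ be polynomially bounded. Let $\chi$ be a symmetric distribution on $\mathbb Z_q$ whose bias $b=\mathbb E_{\eta\sim\chi}\cos(2\pi\eta/q)$ is at least a positive constant. A *noisy equation* with secret $s\in\{0,1\}^k$ is a pair $(a,\langle a,s\rangle+\eta)$, where $a$ is uniform on $\mathbb Z_q^k$ and $\eta\sim\chi$.

**Assumption H.** For some such $q$ and $\chi$ and a uniform secret, no polynomial-time algorithm distinguishes independent noisy equations from uniform pairs with non-negligible advantage.

For $q=2$ this is the hardness of learning parity with constant noise (Blum et al., 1993). For suitable $q$ and Gaussian noise, it follows from the standard learning with errors assumption (Regev, 2009; Brakerski et al., 2013; Micciancio, 2018). Either assumption suffices. The next theorem is unconditional.

**Theorem 4.1 (Encoding noisy equations).** *There are RIMs $p_s$, $s\in\{0,1\}^k$, on a common set of $\mathrm{poly}(k)$ items, such that:*

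1. *every insertion probability is between $2/3$ and $4/3$ times the uniform one;*
2. *the total variation distance from $p_s$ to the uniform distribution is $1-2^{-\Omega(k)}$;*
3. *a polynomial-time procedure that does not know $s$ turns noisy equations with secret $s$ into a sample from $p_s$, and turns uniform pairs into a uniform ranking, each up to total variation $2^{-\Omega(k)}$.*

The secret determines which items are inserted before a marked item. The insertion distribution of that item oscillates with period $q$. A smooth envelope removes the oscillation near the extreme positions, where it would expose the reference set. This resembles the hidden oscillating direction in continuous learning with errors (Bruna et al., 2021). The difficulty here is that the envelope also depends on the secret and must be simulated.

**Corollary 4.2 (Worst-case hardness).** *Under Assumption H, no polynomial-time algorithm, given samples from an arbitrary RIM $p$, outputs with probability at least $2/3$ a circuit computing a nonnegative function whose normalization $\hat p$ satisfies $\mathrm{TV}(p,\hat p)\le0.99$.*

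This excludes networks and all other hypotheses whose likelihood is efficiently computable up to a constant factor. It also excludes finding a valid insertion ordering, since the tables could then be estimated directly.

## 5 Conclusions

The variable graph governs the difficulty of learning an RRN. Finding it is cryptographically hard even when all insertions are independent. After a small perturbation, every network of bounded degree can be learned in polynomial time.

The polynomial has large degree, and we make no claim of practical efficiency. The upper bound concerns complete variable graphs and bounded blankets. The lower bound concerns hypotheses that can be evaluated, and leaves open those that can only be sampled.

## A Consequences of smoothing

Throughout the proof of Theorem 3.1, $d$ is fixed. The tables have at most $D=n^{d+2}$ entries in total. Put $\beta=(\rho\delta/n^{d+3})^{d+1}$.

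**Lemma A.1 (Changing one variable).** *With probability at least $1-\delta$, the smoothed distribution is positive and has the following property. Fix an item $z$. If every ranking in $A$ can be moved into $A'$ by changing $X_z$ alone, then $p(A')\ge\beta p(A)$.*

*Proof.* A coordinate of a uniform probability vector of length at most $n$ is below $x$ with probability at most $nx$. Thus, with probability at least $1-\delta$, all entries are at least $\rho\delta/(nD)$.

The conditional probability of a value of $X_z$ given all other variables is a ratio. Its numerator is a product of at most $d+1$ entries, from the tables of $z$ and its children. Its denominator is at most $1$. It is therefore at least $\beta$. Sum this bound over the values of the other variables that occur in $A$. ∎

**Lemma A.2 (Anti-concentration).** *Let $\Theta$ be a convex body of dimension $m\ge1$, and let $f\not\equiv0$ be a polynomial on it of degree at most $j\ge1$. Let $c\in\Theta$, let $\xi$ be uniform on $\Theta$, and let $0<s,\eta\le1$. Then*
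$$\Pr\Big[|f((1-s)c+s\xi)|\le\Big(\frac{s\eta}{16m}\Big)^{j}\sup_\Theta|f|\Big]\le\eta.$$

*Proof.* The inequality of Brudnyi and Ganzburg (1973) states that $\sup_K|f|\le(4m/\lambda)^j\sup_A|f|$ whenever $A$ has relative volume $\lambda$ in an $m$-dimensional convex body $K$.

Let $K=(1-s)c+s\Theta$. The one-dimensional case, applied on segments starting at $c$, gives $\sup_\Theta|f|\le(4/s)^j\sup_K|f|$. Now apply the inequality in $K$ to the sublevel set in the statement. A relative volume above $\eta$ would give $\sup_\Theta|f|<\sup_\Theta|f|$. ∎

## B Probes

A *probe* maintains an event $F$ and a set $W\subseteq V$. Initially $F$ contains all rankings and $W=V$. There are two operations.

- To *discard* $y$, remove it from $W$.
- To *pin* $z$, intersect $F$ with the event that $z$ is first in $\sigma^W$, and then remove $z$ from $W$.

On $F$, the pinned items are ahead of all of $W$. Membership in $F$ is preserved by any change that leaves the ranking intact up to the last pinned item.

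Let $g(y)$ and $g(y,z)$ be the probabilities, conditional on $F$, that $\sigma^W$ begins with $[y]$ and with $[y,z]$. Set
$$\tau=\frac{\beta^5}{32n^2},\qquad \mu=(\tau/2)^{d+1}.$$
In each state we estimate these probabilities within $\tau/2$ from fresh samples. For two of them, write $a\gg a'$ if the estimates satisfy $\beta\hat a>\hat a'+\tau$. When the estimates are accurate,
$$\beta a>a'+2\tau\quad\Longrightarrow\quad a\gg a'\quad\Longrightarrow\quad\beta a>a'.\tag{3}$$

**Algorithm 1 (Probe).**

*Input:* an ordered pair $(v,u)$ and lists $L_1,L_2$ of total length at most $d$. All these items are distinct and are called *targets*.

Perform a single step for each item of $L_1$, then the pair step, then a single step for each item of $L_2$. In a step, use the first applicable rule, and start the step again after a discard. Abort if no rule applies.

*Single step for $z$:*

- **S1.** If $\hat g(z)\ge\tau$, pin $z$ and finish the step.
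- **S2.** Discard an item $y$ with $g(y)\gg g(z')$ for every unpinned target $z'$.

*Pair step:*

- **P1.** If $\hat g(v,u)\ge\tau$, pin $v$, pin $u$, and finish the step.
- **P2.** If $g(v)\gg g(u)$, *declare* $u$ earlier than $v$ and stop the probe.
- **P3.** Discard a non-target $y$ with $g(y)\gg g(u)$ and $g(y)\gg g(v)$.
- **P4.** Discard a non-target $y$ with $g(u,y)\gg g(u,v)$ and $g(v,y)\gg g(v,u)$.

*Output:* if all targets are pinned, the probe is *complete*. It returns $E=F$ and the image $E'$ of $E$ under exchanging the ranks of $u$ and $v$.

There are polynomially many inputs, and each probe visits at most $n$ states. While the estimates are accurate, $p(F)\ge\mu$. Hence a polynomial number $N$ of samples suffices to run all probes with all estimates accurate, except with probability $\delta$. The next two lemmas assume this accuracy and the conclusion of Lemma A.1.

**Lemma B.1 (Arbitrary probes).**

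1. *Every declaration is correct.*
2. *An item discarded in a single step is later than all unpinned targets. An item discarded in the pair step is later than $u$ and $v$.*
3. *For a complete probe, let $m=\max(u,v)$. The exchange $E\to E'$ changes only $X_m$, which takes one constant value on $E$ and another on $E'$. Also $p(E)\ge\mu$ and $p(E')\ge\beta\mu$.*

*Proof.* Let $y<z$ belong to $W$. Apply Lemma 3.2 to a ranking of $F$ in which $y$ is first in $W$. The result lies in $F$ and has $z$ first in $W$. By Lemma A.1, $g(z)\ge\beta g(y)$. The same argument after pinning a third item $x$ gives $g(x,z)\ge\beta g(x,y)$.

By (3), each of $g(y)\gg g(z)$ and $g(x,y)\gg g(x,z)$ therefore implies $y>z$. This proves parts 1 and 2.

By part 2, no item of $V_m$ is discarded before the pair is pinned. On $E$, the ranking $\sigma^{V_m}$ thus begins with the previously pinned items of $V_m$, followed by $[v,u]$. Exchanging the pair moves $m$ by one place in $\sigma^{V_m}$ and preserves the ranks of later items. By (1) it changes only $X_m$, and the value of $X_m$ is fixed on each event. The probability bounds follow from the pinning thresholds and Lemma A.1. ∎

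Let $u<v$, with $u$ outside the blanket of $v$. The *aligned* probe for $(v,u)$ has as $L_1$ the blanket members later than $v$, and as $L_2$ those earlier than $v$, each in decreasing order.

**Lemma B.2 (Aligned probes).** *An aligned probe never aborts. If it is complete, then $p(E')/p(E)$ depends only on $v$ and on the number of members of $L_2$ earlier than $u$.*

*Proof.* In a single step, $z$ is the latest unpinned target. If S1 fails, then $g(z)<2\tau$, so $g(z')<2\tau/\beta$ for every unpinned target. Some $y$ has $g(y)\ge1/n$. Since $\beta/n>4\tau/\beta$, rule S2 applies.

In the pair step, $W\supseteq V_v$, and no unpinned target is later than $v$. Suppose that P1 and P2 fail, and put $s=\beta^2/(4n)$. We distinguish two cases.

i) $g(u)<s$. Since P2 fails, $\beta g(v)\le s+2\tau\le2s$. Both $g(u)$ and $g(v)$ are then at most $\beta/(2n)$. An item $y$ with $g(y)\ge1/n$ satisfies both comparisons in P3. It is later than $v$, so it is not a target.

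ii) $g(u)\ge s$. Some $y$ has $g(u,y)\ge s/n=8\tau/\beta^3$. Since P1 fails, $g(v,u)<2\tau$. Exchanging $u$ and $v$ at the head of $W$ changes only $X_v$, so $g(u,v)<2\tau/\beta$. Hence $g(u,y)\gg g(u,v)$, and $y>v$.

Take a ranking of $F$ in which $\sigma^W$ begins with $[u,y]$, and set $X_v=1$. Later items keep their ranks, and $V_v$ occupies the same set of ranks. Only the first of these is ahead of $y$, and it now holds $v$. The result lies in $F$ and begins with $[v,y]$ on $W$. Thus $g(v,y)\ge8\tau/\beta^2$, which gives $g(v,y)\gg g(v,u)$. Rule P4 applies.

Now suppose that the probe is complete. When a blanket member $z$ is pinned, every earlier item other than possibly $u$ is still in $W$. Consequently, on $E$,
$$X_v=1,\qquad X_z=1\quad(z\in L_1),\qquad X_z=1+\mathbf 1\{u<z\}\quad(z\in L_2).$$
The exchange changes only $X_v$, from $1$ to $2$. It multiplies the probability of each ranking by a factor determined by the displayed blanket values. ∎

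## C Proofs of theoretical results

### C.1 Proof of Proposition 2.3

Markov equivalent graphs represent the same distributions, so it suffices to consider one exchange of consecutive twins $u,v$.

Delete $v$ from $\mathcal G$. Reinsert it with the same parents and children as $u$, and add $u\to v$. This graph is acyclic and has the original skeleton. No v-structure contains both twins, and those containing $v$ are copies of those containing $u$. The new graph is therefore Markov equivalent to $\mathcal G$.

Its factorization treats $(X_u,X_v)$ as a single variable. The pair has an arbitrary distribution given the common parents, and the common children depend on it arbitrarily. By (1), the exchange replaces this pair by a bijective function of it and leaves the other variables unchanged. The set of distributions is preserved. ∎

### C.2 Proof of Lemma 3.2 (Promotion)

Let $j$ be the rank of $y$ in $\sigma^{V_z}$, and set $X_z=j$. The first $j-1$ items of $\sigma^{V_z}$ are unchanged, and the next is now $z$. By (1), later items keep their ranks, so $V_z$ occupies the same set of ranks. The claim follows. ∎

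### C.3 Proof of Proposition 3.3 (Approximate positions)

**The algorithm.** Run all probes. Consider two complete probes with pairs $(v,u)$ and $(v,w)$, where $u\ne w$. Denote their events by $E_u,E_u'$ and $E_w,E_w'$, and define
$$\Delta=p(E'_u)\,p(E_w)-p(E_u)\,p(E'_w).$$
Let $\Pi$ be the number of ordered pairs of probe inputs, and set
$$t=\frac{\delta}{D+2nN},\qquad \Gamma=\frac{\beta\mu^2}{8}\Big(\frac{\rho t\delta}{16D\Pi}\Big)^2.$$
Estimate every $\Delta$ within $\Gamma/3$ from fresh samples, with total failure probability at most $\delta$. If $|\hat\Delta|\le\Gamma/2$, declare $u$ earlier than $v$. Let $e(v)$ be one plus the number of items declared earlier than $v$, by this rule or by P2. Since $1/\Gamma$ is polynomial, so is the running time.

**All declarations are correct.** We show that, with probability $1-O(\delta)$, every comparison with $u>v$ has $|\Delta|\ge\Gamma$. The events were chosen from samples and so depend on the perturbation. We first remove this dependence.

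Let $\boldsymbol\xi^*$ be an independent copy of $\boldsymbol\xi$. Let $\boldsymbol\theta'$ be the tables obtained with the perturbation $(1-t)\boldsymbol\xi+t\boldsymbol\xi^*$. Given $\boldsymbol\xi^*$, this perturbation is uniform on a subset of relative volume at least $1-Dt$. Hence the laws of $\boldsymbol\theta'$ and $\boldsymbol\theta$ are within $Dt$ in total variation. Also, $N$ samples from the two networks are within $nNt$.

At a cost of $\delta$ in probability, we may therefore run the probes on samples from $\boldsymbol\theta$ and evaluate $\Delta$ at $\boldsymbol\theta'$. Condition on $\boldsymbol\xi$ and these samples, and suppose that Lemma B.1 applies to the distribution $p$ of $\boldsymbol\theta$. The events are now fixed, and $\boldsymbol\xi^*$ is still uniform.

Fix a comparison with $u>v$, and condition also on all of $\boldsymbol\xi^*$ except the table of $u$. Then $\Delta$ is a polynomial of degree at most $2$ in that table. We bound its supremum from below.

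By Lemma B.1, $X_u=a$ on $E_u$ and $X_u=a'$ on $E'_u$, for some $a\ne a'$. The exchange $E_w\to E_w'$ preserves $X_u$, because $\max(v,w)\ne u$. Since $p(E_w)\ge\mu$, one of the following cases holds.

i) $p(E_w\cap\{X_u\ne a\})\ge\mu/2$. Start from $\theta_u$ and, in every row, move the mass of $a$ to $a'$. Then $E_u$ has probability zero. Every ranking with $X_u\ne a$ has at least half its probability under $p$, because $\boldsymbol\theta'\ge(1-t)\boldsymbol\theta$ entrywise and $(1-t)^n\ge1/2$. At this table,
$$\Delta\ge\tfrac14\,p(E_u')\,p(E_w\cap\{X_u\ne a\})\ge\beta\mu^2/8.$$

ii) $p(E_w\cap\{X_u\ne a'\})\ge\mu/2$. Lemma A.1 gives $p(E'_w\cap\{X_u\ne a'\})\ge\beta\mu/2$. Moving the mass of $a'$ to $a$ gives $-\Delta\ge\beta\mu^2/8$ in the same way.

Apply Lemma A.2 with $s=\rho t$ and $\eta=\delta/\Pi$, and take a union bound over the comparisons. This proves the claim.

**Few declarations are missing.** Fix $v$. Divide the earlier items outside its blanket into at most $d+1$ classes, according to the number of blanket members earlier than them. By Lemma B.2, each aligned probe either makes its declaration or is complete. Two complete aligned probes in the same class have $\Delta=0$, so both items are declared.

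At most one item per class is therefore undeclared, in addition to at most $d$ blanket members. This gives (2). ∎

### C.4 Proof of Proposition 3.4 (Exact recovery)

Call $1,2,3$ the *base items*. For a base item $v$, the only *candidate* reference set is $V_{v-1}$. For any other $v$, a candidate is a set $R_v\subseteq V\setminus\{v\}$ that contains the base items, contains every $u$ with $e(u)<e(v)-\ell$, and contains no $u$ with $e(u)>e(v)+\ell$.

By (2), the true reference set is a candidate, and every candidate satisfies
$$V_{v-2\ell-1}\subseteq R_v\subseteq V_{v+2\ell}.\tag{4}$$
There are at most $2^{4\ell}$ candidates per item.

Put $Y_v=r^v_{R_v}$. This equals the rank of $v$ in $\sigma^{V_{v+2\ell}}$ minus the number of items of $V_{v+2\ell}\setminus R_v$ ahead of $v$. By (1) and (4), it is a function of the variables $X_u$ in the *window* $|u-v|\le2\ell$.

**Tests.** A *statement* is a triple $(a,b,Z)$, where $a\ne b$, $Z\subseteq V\setminus\{a,b\}$ and $|Z|\le d$. A *version* of it chooses a candidate for each of its items. The *minors* of a version are the $2\times2$ minors of the matrices
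$$\big(p(Y_a=i,\ Y_b=j,\ \boldsymbol Y_Z=\boldsymbol y)\big)_{i,j},$$
over all $\boldsymbol y$. They vanish for the true version of a d-separation of $\mathcal G$. Every nonadjacent pair has a d-separation with $|Z|\le d$, given by the parents of one of its members.

Call a version *refutable* if, by resetting the tables of at most $h=(d+2)(4\ell+1)+3$ items, some fixed minor can be made at least $1/16$ in absolute value, whatever the other tables are. That minor has degree at most $2h$ in those tables.

The versions that satisfy (4) and the conditions on base items form a family of polynomial size, fixed before the perturbation. By Lemma A.2 and a union bound, there is an explicit inverse polynomial $\Gamma'$ such that, with probability $1-\delta$, every refutable version has a minor of absolute value at least $\Gamma'$.

Estimate all minors within $\Gamma'/3$ from fresh samples. *Accept* a version if all its estimates have absolute value at most $\Gamma'/2$. With probability $1-O(\delta)$, true versions of d-separations are accepted and refutable versions are rejected. We assume this from now on.

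**Building refutations.** We form rankings that depend on a few bits. The symbol $*$ denotes a slot for a base item. The ranking begins with at most three disjoint groups, each on consecutive ranks and each controlled by a bit. The remaining items and slots follow in a fixed order. The base items fill their slots according to $(X_1,X_2,X_3)$. There are three kinds of groups, formed from non-base items.

| Bit $0$ | Bit $1$ | Relative rank of $v$ | Relative rank of $u$ |
|---|---|---|---|
| $[v,*]$ | $[*,v]$ | changes | |
| $[v,u,*]$ | $[u,*,v]$ | changes | changes iff its reference set contains $v$ |
| $[v,u,*]$ | $[*,u,v]$ | changes | changes iff its reference set omits $v$ |

The table holds for both true and candidate reference sets, because they contain all base items. A group's bit affects no variable outside that group. Likewise, changing $X_2$ or $X_3$ affects no variable of another item. We obtain three operations.

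- *Give a bit to $v$.* Both $X_v$ and $Y_v$ reveal the bit. Use the first row, or let $X_v=Y_v\in\{1,2\}$ if $v\in\{2,3\}$.
- *Leak from $v$ to $u$.* The variables $X_v,Y_v,Y_u$ reveal the bit, and $X_u$ is constant.
- *Hide $u$ using $v$.* The variables $X_v,Y_v,X_u$ reveal the bit, and $Y_u$ is constant.

The last two are available when $R_u$ is *wrong about* $v$, meaning that exactly one of $v\in R_u$ and $v<u$ holds. The second and third rows then provide one operation each.

We use two joint laws for the bits. In the first, one fair bit is shared by the varying $X$ variables, which lie on a path of at most three vertices with no collider. In the second, the two parents in a v-structure have independent fair bits and the child has their sum modulo $2$. Both laws can be realized by tables for $\mathcal G$.

Set the tables of all other items in the windows of the statement to their constant values in these rankings. At most $h$ tables have been reset. The $Y$ variables of the statement now have the intended law, regardless of the remaining tables.

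Under the first law, a minor has absolute value $1/4$ if $Y_a,Y_b$ reveal the bit and $\boldsymbol Y_Z$ is constant. Under the second, a minor has absolute value $1/16$ if $Y_a,Y_b$ reveal the two bits and $\boldsymbol Y_Z$ reveals exactly their sum.

**The factorization graph.** If $a,b$ are adjacent, giving them the same bit refutes every version of every $(a,b,Z)$. Thus $a,b$ are nonadjacent exactly when some such version is accepted. This determines the skeleton.

Let $a-c-b$ be a path with $a,b$ nonadjacent. If $c$ is not a collider and $c\notin Z$, give the same bit to all three items. If $c$ is a collider and $c\in Z$, use the second law. In both cases every version is refuted. So, for any accepted version of $(a,b,Z)$, the item $c$ is a collider exactly when $c\notin Z$.

This determines the v-structures. A Markov equivalent graph can then be constructed in polynomial time (Dor and Tarsi, 1992), and the d-separations of $\mathcal G$ are known.

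**The ordering.** Consider a d-separation with $|Z|\le d$, an item $u$ in it, and any other item $v$. If all accepted versions agree on whether $v\in R_u$, record the corresponding order of $u$ and $v$. Every record is correct, because the true version is accepted.

We claim that the order of any two non-base items $u,v$ that are not twins is recorded. Up to exchanging their names, one of the following cases holds.

i) *They are nonadjacent.* Take a d-separation $(u,v,Z)$. If $R_u$ is wrong about $v$, leaking from $v$ to $u$ refutes the version.

ii) *They are adjacent, and a third item $z$ is adjacent to $v$ but not to $u$.* Take a d-separation $(u,z,Z)$.

- Suppose $v\notin Z$. If $R_u$ is wrong about $v$, leak from $v$ to $u$ and give the same bit to $z$.
- Suppose $v\in Z$. Then $v$ is not a collider on $u-v-z$. If $R_v$ is wrong about $u$, hide $v$ using $u$ and give the same bit to $z$.

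In both cases $Y_u,Y_z$ reveal the bit and $\boldsymbol Y_Z$ is constant, so the version is refuted.

iii) *They are adjacent and have the same other neighbors, but some v-structure containing $v$ ceases to be one when $v$ is replaced by $u$.* That v-structure does not contain $u$. There are two possibilities.

- It is $a\to v\leftarrow b$. A d-separation $(a,b,Z)$ then has $u\in Z$ and $v\notin Z$. If $R_u$ is wrong about $v$, use the second law and leak the sum from $v$ to $u$.
- It is $v\to c\leftarrow z$. Then $z\to c\to u$, and a d-separation $(v,z,Z)$ has $c,u\notin Z$. If $R_v$ is wrong about $u$, let $z,c,u$ share a bit and leak it from $u$ to $v$.

Again the version is refuted, which proves the claim.

Choose an ordering that starts with $1,2,3$ and respects all records. It disagrees with the true ordering only on pairs of twins. Sorting it by exchanges of consecutive inverted pairs shows that the resulting structure is equivalent to the true one. ∎

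### C.5 Proof of Theorem 3.1 (Smoothed learning)

Apply Proposition 3.3. The base items have $e(v)\le3$, and at most $\ell+3=2d+4$ items have this property. Run the algorithm of Proposition 3.4 for each ordered triple of these items. Drop any run that does not produce a structure of degree at most $d$ within its time bound. The correct triple gives an equivalent structure, which has the same degree as the true one. This proves part 1.

For each remaining structure, estimate the tables by empirical conditional frequencies on fresh samples. By Proposition 2.3, $p$ factorizes according to at least one of these structures. For that structure, couple the true and fitted variables in a topological order of its graph. The distance between the two networks is at most twice the sum, over $v$, of the distances between the true and empirical laws of the variable of $v$ and its parents. Each such law has at most $n^{d+1}$ values. Polynomially many samples thus give distance at most $\varepsilon/20$.

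Finally, use the Scheffé tournament (Devroye and Lugosi, 2001, Chapter 6). Given $j$ distributions that can be sampled and evaluated, it uses $O(\varepsilon^{-2}\log(2j/\delta))$ samples and, with probability $1-\delta$, selects one whose distance from $p$ is at most nine times the minimum plus $\varepsilon/2$. Networks can be sampled and evaluated in polynomial time, so part 2 follows. Rescaling $\delta$ by a constant completes the proof. ∎

### C.6 Proof of Theorem 4.1 (Encoding noisy equations)

**Construction.** Let $L=kq^2$. Start with $4k^2Lq$ items inserted uniformly, and perform $k^2$ rounds.

In each round, first insert fewer than $q$ further items uniformly, so that the number $M$ of items present makes $Q=M+kL+1$ a multiple of $q$. Call these $M$ items *old*. The new items are a marked item $v$ and $2k$ disjoint sets $G_{i,j}$ of size $L$, for $1\le i\le k$ and $j\in\{0,1\}$.

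Insert the sets $G_{i,s_i}$, then $v$, then the sets $G_{i,1-s_i}$. All insertions are uniform except that of $v$. For $K=X_v-1\in\{0,\dots,Q-1\}$, its insertion probability is
$$\frac1Q\Big(1+\frac b3\psi(K)\Big),\qquad \psi(K)=\phi(K)\cos\frac{2\pi K}{q},\qquad\phi(K)=\sin^{2k}\frac{\pi K}{Q}.\tag{5}$$

If $J+k$ is binomial with parameters $2k$ and $1/2$, then
$$\phi(K)=\mathbb E_J\big[(-1)^Je^{2\pi\mathrm iJK/Q}\big].\tag{6}$$
Since $|J|\le k$ and $2k<Q/q\le Q/2$, the function $\psi$ has no frequency equal to zero modulo $Q$. It has mean zero, so (5) is a probability distribution. Part 1 follows from $|\psi|\le1$.

**Distance from uniform.** Let $K$ be uniform. For $q\ge3$, the same frequency argument gives $\mathbb E[\phi^2\cos(4\pi K/q)]=0$. For $q=2$ we have $\psi^2=\phi^2$. In both cases,
$$\mathbb E\psi^2\ge\tfrac12\mathbb E\phi^2=\tfrac12\binom{4k}{2k}4^{-2k}\ge\frac1{6\sqrt k}.$$
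Thus $\psi(K)$ has mean zero under the uniform ranking and mean at least $b/(18\sqrt k)$ under $p_s$. Under either distribution, the values from the $k^2$ rounds are independent. Hoeffding's inequality for their sum gives a set $\Omega$ such that
$$p_s(\Omega)\ge1-\nu,\qquad |\Omega|/n!\le\nu,\qquad \nu=2^{-\Omega(k)}.\tag{7}$$
This proves part 2.

**Reduction to one round.** It suffices to sample a ranking of the old and new items with density $1+\frac b3\psi(K)$ relative to uniform. This density is invariant under relabeling the old items. We can therefore relabel them to match the ranking from the previous rounds, which performs exactly the insertions of this round.

Let $t_{i,j}$ count the items of $G_{i,j}$ ahead of $v$. Let $K_0$ be the number of old items ahead of $v$ plus $\sum_it_{i,0}$, and put $\Delta_i=t_{i,1}-t_{i,0}$. These quantities do not involve the secret, and
$$K=K_0+\langle\Delta,s\rangle,\qquad|\Delta_i|\le L.$$

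**Simulating the envelope.** Put
$$\omega=e^{2\pi\mathrm i/q},\qquad\lambda_i=e^{2\pi\mathrm iJ\Delta_i/Q},\qquad\gamma_i=\frac{\lambda_i-1}{\omega-1}.$$
Since $s_i\in\{0,1\}$, we have $\lambda_i^{s_i}=1-\gamma_i+\gamma_i\omega^{s_i}$. Since $|\omega-1|\ge4/q$ and $Q\ge4k^2Lq$,
$$|\gamma_i|\le\frac{\pi kLq}{2Q}<\frac1{2k}.$$

Let $y_1,\dots,y_k$ be independent Bernoulli variables of mean $1/(2k)$. Set $w_i=2k\gamma_i$ if $y_i=1$, and $w_i=(1-\gamma_i)/(1-\frac1{2k})$ otherwise. Then $\mathbb E_{y_i}[w_i\omega^{y_is_i}]=\lambda_i^{s_i}$. Define
$$A=\tfrac13(-1)^Je^{2\pi\mathrm iJK_0/Q}\,\omega^{K_0}\prod_{i=1}^k w_i.$$
This number is computable without $s$, and $|A|\le\frac13\big(\frac{2k+1}{2k-1}\big)^k\le1$. By (6), for every ranking,
$$\mathbb E_{J,y}\big[A\,\omega^{\langle\Delta+y,s\rangle}\big]=\tfrac13\phi(K)\,\omega^K.\tag{8}$$

**The sampler.** For $t\in[0,1]$, let $U_t$ place each other item ahead of $v$ independently with probability $t$, and order each side uniformly. Averaging $U_t$ over uniform $t$ gives the uniform ranking. Let $I=[1/8,7/8]$. Repeat the following attempt until a ranking is kept.

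1. Draw a uniform $t$, and draw $J$ and $y$.
2. If $t\notin I$, draw $\sigma\sim U_t$ and keep it with probability $1/2$.
3. If $t\in I$, read a fresh input pair $(a,z)$. Draw $\sigma\sim U_t$ conditioned on $\Delta+y\equiv a\pmod q$. Keep it with probability $\frac12\big(1+\mathrm{Re}(A\omega^z)\big)$.

Under $U_t$ the $\Delta_i$ are independent. For $t\in I$, each nontrivial Fourier coefficient of $\Delta_i$ modulo $q$ has modulus
$$\big(1-t(1-t)|1-\omega^j|^2\big)^L\le e^{-L/q^2}=e^{-k}.$$
Each residue therefore has probability within $e^{-k}$ of $1/q$. The conditioning in step 3 can be done efficiently by rejection, separately for each $i$.

The same bound shows that an attempt is within $kqe^{-k}$ in total variation of an ideal attempt. In the ideal attempt, $\sigma\sim U_t$ is independent of $(J,y)$, we set $a=\Delta+y$ modulo $q$, and $z$ has its usual law given $a$.

If $z$ is uniform, the ideal attempt keeps every ranking with probability $1/2$, and the output is uniform. If $z=\langle a,s\rangle+\eta$, then $\mathbb E\omega^\eta=b$. By (8), the probability of keeping $\sigma$ given $(t,\sigma)$ is
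$$\tfrac12\Big(1+\mathbf 1\{t\in I\}\,\tfrac b3\,\psi(K)\Big).$$

It remains to remove the indicator. Under $U_t$, the count $K$ is binomial with parameters $Q-1$ and $t$. For $t\notin I$, it lies outside $(Q/4,3Q/4)$ except with probability $e^{-\Omega(Q)}$. Outside that interval $|\psi(K)|\le2^{-k}$. Removing the indicator thus changes the law of an attempt by $2^{-\Omega(k)}$, and the kept ranking then has the required density.

Truncate all rejection loops after polynomially many trials, and compute with polynomially many bits. The total error over all rounds remains $2^{-\Omega(k)}$. This proves part 3. ∎

### C.7 Proof of Corollary 4.2 (Worst-case hardness)

Suppose that such a learner exists. Given input pairs, generate rankings by Theorem 4.1 and run the learner, obtaining a function $f$. Generate one further ranking $\sigma$, and draw $1000$ independent uniform rankings. Answer "noisy equations" if $f(\sigma)$ strictly exceeds the value of $f$ on all of them.

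If the input pairs are uniform, symmetry bounds the probability of this answer by $1/1001+o(1)$.

Otherwise, with probability at least $2/3-o(1)$, the normalization $\hat p$ of $f$ satisfies $\mathrm{TV}(p_s,\hat p)\le0.99$. Take $\Omega$ and $\nu$ from (7), and let
$$B=\{\sigma:\hat p(\sigma)>\nu^{-1/2}/n!\}.$$
The uniform measure of $B$ is at most $\sqrt\nu$. Moreover,
$$0.01\le\sum_\sigma\min\{p_s(\sigma),\hat p(\sigma)\}\le p_s(B)+p_s(\Omega^c)+\hat p(\Omega\setminus B)\le p_s(B)+\nu+\sqrt\nu.$$
The test answers "noisy equations" whenever $\sigma\in B$ and all the uniform rankings lie outside $B$. This has probability at least $1/150-o(1)$. The advantage is bounded below by a positive constant, contradicting Assumption H. ∎
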